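\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Vanishing Noise: Global Minimum Norm Solutions\\ in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic puzzle about deep networks is which of the many solutions with zero training error is chosen when there is no regularizer. For linear classifiers with an exponential-type loss it is the minimum norm solution, whatever the initialization. For deep ReLU networks gradient flow reaches only a KKT point of the minimum norm problem, and that point can fail to be even a local optimum. We prove that a vanishing amount of Gaussian noise restores the linear answer. Take a ReLU network of any depth that can fit $N$ examples and has at least $2N$ neurons in each hidden layer. Train it without weight decay, with a noise schedule that depends only on the depth. On the event that the loss tends to zero, the rescaled weights converge in probability to the set of \emph{global} minimum norm solutions, and their law forgets the initial condition. This event has probability close to one if the noise is switched on after the data have been fitted well. Stopping at time $t$ is asymptotically equivalent to a weight decay of $1/(Kt\log t)$, where $K$ is the depth. We also find the critical amount of noise, with its exact constant. The results extend to general homogeneous networks and fail for the square loss.
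\end{abstract}

\section{Introduction}

Norm-based bounds explain why a very large network can generalize, provided that its weights have a small norm. They leave two questions about training: 1) does it reach the \emph{smallest} norm compatible with the data, although nothing in the loss asks for this, and 2) does the outcome depend on the \emph{initial conditions}?

Poggio, Liao, Miranda, Banburski, Boix and Hidary \cite{poggio} argued that deep networks behave like linear ones in both respects. In their account each layer approaches a locally minimum norm solution, the initial weights are washed out, and early stopping acts as regularization. They tested the account by repeatedly perturbing a trained network with Gaussian noise and training it again.

This paper shows that such perturbations, applied continuously with a decreasing amplitude, make the account true in a global form. The total noise is negligible compared with the weights. It is nevertheless enough to carry a network of any depth to the global minimum norm solutions.

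\section{The minimum norm puzzle}

On linearly separable data, gradient descent on a loss with an exponential tail converges in direction to the hard margin SVM from every starting point \cite{soudry}. Less is true for homogeneous networks. Once the data are separated, the normalized weights converge to a KKT point of the minimum norm problem \cite{lyuli,ji}; see also \cite{nacson}. Vardi, Shamir and Srebro \cite{vardi} exhibit ReLU networks for which this point is not a local optimum. So the linear theory does not carry over to the noiseless flow.

Global statements are available in two settings. Global minimizers of a weakly regularized loss approach the maximum margin at any depth \cite{wei}, but this does not say that training finds them. Two-layer networks of infinite width do find the maximum margin, either with noise and weight decay \cite{wei} or under convergence assumptions \cite{chizat}. Those proofs use the convexity of the two-layer problem over measures. We know of no published result on general data in which unregularized training reaches the global maximum margin of a ReLU network with three or more layers.

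Noise looks like an unpromising remedy, since in the experiments of \cite{poggio} it makes the norms grow. The resolution is that only the direction of the weights matters. When the weights are measured in units of the accumulated noise, the growth of the unit acts as a weight decay.

\section{Deep networks: definitions}

A ReLU network with $K$ layers is $f(W;x)=W_K\sigma(W_{K-1}\cdots\sigma(W_1x))$, where $\sigma(z)=\max(z,0)$. We collect the weights in a vector $W\in\R^P$ with Euclidean norm $|W|$. The training set has $N$ examples $(x_n,y_n)$.

For binary labels the margins are $q_n(W)=y_nf(W;x_n)$. The loss is either $L=\sum_ne^{-q_n}$ or $L=\sum_n\log(1+e^{-q_n})$. For several classes the margins are $q_{nc}=f_{y_n}(W;x_n)-f_c(W;x_n)$ with $c\ne y_n$, and the loss is the cross-entropy $L=\sum_n\log(1+\sum_ce^{-q_{nc}})$.

Unless ReLU networks are mentioned, we assume only that each margin is locally Lipschitz and positively homogeneous of degree $K\ge1$. This allows convolutions, pooling and leaky ReLUs. Let $q(W)$ be the smallest margin, and put
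\[
\cF=\{v:q(v)\ge1\},\qquad U(v)=\tfrac12|v|^2,\qquad U_*=\min_{\cF}U,\qquad \cM=\{v\in\cF:U(v)=U_*\}.
\]
We assume that the network can separate the data, so that $\cF\neq\emptyset$. The points of $\cM$ are the \emph{global minimum norm solutions}. Their directions maximize the normalized margin $q(W)/|W|^K$. For a ReLU network they also minimize $\prod_k\|W_k\|_F$ over $\cF$, by rescaling the layers and applying the AM--GM inequality.

The \emph{barrier} of a point $v\in\cF$ is
\[
D(v)=\inf_{p}\,\max_pU-U(v),
\]
where $p$ ranges over the continuous paths in $\cF$ from $v$ to a point with smaller $U$, and $\inf\emptyset=\infty$. The \emph{critical barrier} is $D_*=\sup\{D(v):v\in\cF\setminus\cM\}$.

\begin{proposition}\label{prop:geometry}
\begin{enumerate}[(i)]
\item If $D(v)>0$, then $v$ is a local minimizer of $U$ on $\cF$.
\item If $D'>D_*$, every $v\in\cF$ is joined to $\cM$ by a path in $\cF$ on which $U<U(v)+D'$.
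\item For a ReLU network whose hidden layers all have at least $2N$ neurons, $\cF$ is path connected and $D_*<\infty$.
\end{enumerate}
\end{proposition}

The connectivity in (iii) follows by the method of \cite{nguyen,kuditipudi}. Appendix \ref{app:geometry} gives the proof.

\section{Annealing and dynamical systems}

We study gradient flow with isotropic noise,
\begin{equation}\label{eq:sde}
dW_t=-\nabla L(W_t)\,dt+\sqrt{2T(t)}\,d\xi_t,\qquad t\ge t_0,
\end{equation}
where $\xi$ is a standard Brownian motion. The gradient exists almost everywhere and is locally bounded, so there is a unique strong solution \cite{veretennikov}. It does not explode, because $-W\cdot\nabla L$ is bounded above. By Girsanov's theorem the law of $W_t$ is equivalent to Lebesgue measure for $t>t_0$.

We specify the noise through the variance $R^2$ that it accumulates in each coordinate. For constants $\kappa,\alpha>0$ let
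\begin{equation}\label{eq:schedule}
R(t)^2=\frac{\kappa\,(\log t)^{2/K}}{(\log\log\log t)^{\alpha}},\qquad
T=R\dot R,\qquad \lambda=\frac{\dot R}{R}\sim\frac1{Kt\log t}.
\end{equation}
We take $t_0$ large enough that $T>0$ from then on. Up to logarithms, $T(t)$ is $1/t$.

Equation \eqref{eq:sde} has the form of simulated annealing. In the classical theory a temperature $\kappa/\log t$ finds the global minima of a confining potential when $\kappa$ is large \cite{chiang,hks,miclo}. Hajek \cite{hajek} identified the exact constant for finite chains, and our $D_*$ is modeled on his. That theory does not apply here. Our temperature is exponentially lower, $L$ has no minimizer, and $e^{-L/T}$ is not integrable. Moreover, the function we want to minimize is the norm, which does not appear in \eqref{eq:sde}.

Recent guarantees for Langevin training of deep networks use weight decay or a bounded domain \cite{harel,tsipory}. Closer to our mechanism, Portilheiro et al.\ \cite{portilheiro} describe unregularized Langevin dynamics at a fixed temperature by a time-dependent effective weight decay, and they analyze diagonal networks. From the annealing literature we borrow the use of paths to prove Poincar\'e inequalities \cite{hks} and the study of the free energy \cite{miclo}.

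\section{Noisy dynamics of deep networks}

Let
\[
\cE=\{L(W_t)\to0\text{ as }t\to\infty\}
\]
be the event that training fits the data. Our analysis of the dynamics on $\cE$ has three steps:
\begin{enumerate}[(a)]
\item A change of scale turns the noise into a quadratic potential and the loss into a steep wall along the boundary of $\cF$.
\item The wall moves and does work on the weights. We bound this work, assuming nothing about the rate at which the loss tends to zero.
\item We show that low barriers are crossed, that high barriers need not be, and that a gain in norm is not lost later.
\end{enumerate}
We state the steps here and prove them in the appendices. Constants $C$ never depend on time.

\subsection{Rescaling}

Put
\[
s=\log R,\qquad \tau=\log t,\qquad b=\frac{\tau^{2/K}}{R^2},\qquad
u=\frac WR,\qquad v=\frac{u}{\sqrt b}=\frac{W}{(\log t)^{1/K}} .
\]
We use $s$ as the time variable and write a prime for $d/ds$. From here on $U$ stands for $U(v)$, sets are described in the variable $v$, and gradients are taken in $u$. By \eqref{eq:schedule},
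\begin{equation}\label{eq:b}
b\sim\frac{(\log s)^\alpha}{\kappa},\qquad \omega:=\frac{b'}{2b}\sim\frac{\alpha}{2s\log s}.
\end{equation}
Let $\epsilon_0=e^{-50}$. As long as $L<\epsilon_0$, equation \eqref{eq:sde} reads
\begin{equation}\label{eq:ou}
du=-\big(u+\nabla V_s(u)\big)\,ds+\sqrt2\,d\tilde\xi_s,\qquad V_s(u)=\frac{\min(L(Ru),\epsilon_0)}{T},
\end{equation}
with a new Brownian motion $\tilde\xi$. Let $\gamma$ be the standard Gaussian measure in $u$, and let $\pi_s=e^{-V_s}\gamma$. In the variable $v$, the measure $\pi_s$ has a density proportional to $e^{-bU-V_s}$. The potential $V_s$ tends to $0$ where $q(v)>1$ and to $\infty$ where $q(v)<1$. Thus \eqref{eq:ou} resembles annealing of the norm on $\cF$ at inverse temperature $b$.

\subsection{Control of the norm}

Start \eqref{eq:ou} at a time $s_1$ from an absolutely continuous measure of mass at most one. Kill the process at a rate $c(s,u)\ge0$ that is bounded on bounded time intervals. We call the law $\mu_s$ of the surviving process a \emph{killed law}, and we write
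\[
\mu_s=h_s\pi_s,\qquad I(s)=\int\frac{|\nabla h_s|^2}{h_s}\,d\pi_s .
\]
The norm $\|\cdot\|$ of a measure is its total variation.

\begin{lemma}\label{lem:energy}
For every initial condition of \eqref{eq:sde} and every $\delta>0$ there are $s_1$, $C$ and a killed law such that, for all $s\ge s_1$,
\[
\big\|\PP(\cE,\ u_s\in\cdot)-\mu_s\big\|\le\delta,\qquad
\int\big(|u|^2+V_s\big)\,d\mu_s+\int_{s_1}^sI\le C\,b(s).
\]
\end{lemma}

\subsection{Crossing barriers}

By Lemma \ref{lem:energy}, $I(s)$ is at most of order $b/s$ at most times. The next lemma compares this with the cost of a barrier.

\begin{lemma}\label{lem:path}
Let $v_0$ be joined to $z$ by a path in $\cF$ on which $U<U(v_0)+D'$. Let $Q$ be a closed ball around $z$ contained in $\{q>1,\ U<U(v_0)+D'\}$. Then $v_0$ has a bounded open neighborhood $O$ such that, for large $s$,
\begin{equation}\label{eq:poincare}
\int_Og^2\,d\pi_s\le Cb\,e^{D'b}\int|\nabla g|^2\,d\pi_s
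\end{equation}
for every $g\in H^1(\gamma)$ that vanishes on at least half of the volume of $Q$. If $\phi>\max_QU$, then for large $s$ every killed law satisfies
\begin{equation}\label{eq:level}
\int_O(h_s-e^{\phi b})_+\,d\pi_s\le Cb\,e^{D'b}I(s).
\end{equation}
\end{lemma}

A bound of the form $h_s\le e^{\phi b}$ confines the mass to about $\{U\le\phi\}$. We need such a bound to persist. Let $\phi>0$. Call a smooth function $\chi(v)$ with values in $[0,1]$ \emph{admissible} if its first two derivatives have polynomial growth and
\[
\supp\nabla\chi\subset\{q\le1-\eta\}\cup\Sigma
\]
for some $\eta\in(0,\frac12]$. Here $\Sigma$ is either empty, or a compact subset of $\{U\ge\phi+D'\}$ for some $D'$ with $\int^\infty b^{P/2}e^{-D'b}\,ds<\infty$. The constant $\chi=1$ is admissible. Put
\[
\theta=\omega+3\tau^{-1/2},\qquad
\bar h_s=\chi(v)\exp\big(\phi b-\sqrt b-\tfrac12\theta|u|^2\big),\qquad
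X(s)=\int(h_s-\bar h_s)_+\,d\pi_s .
\]

\begin{lemma}\label{lem:cap}
If $\chi$ is admissible, there is a function $\zeta(s)\to0$ such that every killed law satisfies $X(s)\le X(s')+\zeta(s')$ whenever $s\ge s'$ and $s'$ is large. For a probability law with no killing, the probability that $v$ is outside $\supp\chi$ at some time after $s'$ is also at most $X(s')+\zeta(s')$.
\end{lemma}

\subsection{Main result}

The three lemmas give the following theorems. Recall that $v_t=W_t/(\log t)^{1/K}$. Conditioning on $\cE$ is always possible, by Theorem \ref{thm:fit}.

\begin{theorem}[Global minimum norm]\label{thm:global}
Suppose that $\cF$ is path connected, as it is for ReLU networks of any depth with hidden widths at least $2N$. Let $0<\alpha<1$ and $\kappa>0$. For every initial condition, conditionally on $\cE$:
\begin{enumerate}[(i)]
\item $\dist(v_t,\cM)\to0$ in probability. In particular the normalized margin tends in probability to its global maximum.
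\item The total variation distance between the law of $W_t$ and the probability measure with density proportional to
\begin{equation}\label{eq:gibbs}
\exp\Big(-\frac{L(W)+\frac12\lambda(t)|W|^2}{T(t)}\Big)
\end{equation}
tends to zero.
\end{enumerate}
\end{theorem}

The measure \eqref{eq:gibbs} does not involve the initial condition. It is the equilibrium of the \emph{regularized} loss with weight decay $\lambda(t)\sim1/(Kt\log t)$. In this sense early stopping is equivalent to regularization.

The schedule in Theorem \ref{thm:global} needs no knowledge of the data. The next theorem says how far the noise can be lowered.

\begin{theorem}[The critical noise]\label{thm:sharp}
Let $\alpha=1$. For every initial condition the following hold.
\begin{enumerate}[(i)]
\item If $\kappa>D_*$, then $\dist(v_t,\cM)\to0$ in probability, conditionally on $\cE$.
\item If $v_0\in\cF\setminus\cM$ has $D(v_0)>\kappa$, then with positive probability $\cE$ occurs and, for all large $t$, the normalized margin is at most that of $v_0$. Hence the conclusion of (i) is false when $\kappa<D_*$.
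\item For every $\kappa>0$, the weights spend most of their time near the set $\cM_\kappa=\{v\in\cF:D(v)\ge\kappa\}$, which consists of local minimum norm solutions. That is, for each $\epsilon>0$,
\[
\frac1{\log R(t)}\int_{t_0}^t\PP\big(\dist(v_r,\cM_\kappa)\ge\epsilon\mid\cE\big)\,d\log R(r)\to0 .
\]
\end{enumerate}
If instead $\alpha>1$, the first assertion of (ii) holds for every $v_0\in\cF\setminus\cM$ with $D(v_0)>0$.
\end{theorem}

\begin{theorem}[Fitting the data]\label{thm:fit}
For all $\alpha,\kappa>0$ and every initial condition, $\PP(\cE)>0$. Moreover, uniformly for $v_{t_0}$ in a compact subset of $\{q>1\}$,
\[
\PP(\cE)\ \ge\ \PP\big(q(W_t)\ge\tfrac12\log t\ \text{ for all }t\ge t_0\big)\to1\qquad\text{as }t_0\to\infty .
\]
\end{theorem}

Ordinary training supplies such starting points. Lyu and Li \cite{lyuli} show that along the noiseless flow of a ReLU network started with $L<\log2$, the margin $q$ tends to infinity and the normalized margin stays above a positive constant. Run that flow until $q(W)=2\log t_0$, set the clock to $t_0$, and switch on the noise. Then $v_{t_0}$ lies in a fixed compact subset of $\{q=2\}$, so $\PP(\cE)$ can be made as close to one as desired. Thus the hypothesis that gives a KKT point without noise gives a global optimum with it.

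\subsection{Why extra neurons do not cause overfitting}

Adding neurons cannot increase the minimum norm. Theorem \ref{thm:global} therefore gives a test error bound that is the same for all large widths and holds in the limit of infinite training.

\begin{corollary}\label{cor:test}
Suppose that $|x|\le1$, $y=\pm1$ and $yf^\circ(x)\ge1$ almost surely, where $f^\circ$ is a ReLU network of depth $K$ whose Frobenius norms have product $\Pi$. Fix any architecture of depth $K$ whose hidden layers have at least $2N$ neurons and are at least as wide as those of $f^\circ$. Let $\alpha<1$. With probability at least $1-\delta$ over $N$ independent examples, for every initial condition, the test error of $W_t$ is at most
\[
\frac{4\Pi\,(1+\sqrt{2K\log2})}{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}}
\]
with probability tending to one as $t\to\infty$, conditionally on $\cE$.
\end{corollary}

\begin{proof}
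Balancing the layers of $f^\circ$ gives $2U_*\le K\Pi^{2/K}$. Also $\prod_k\|W_k\|_F\le(|W|^2/K)^{K/2}$. By Theorem \ref{thm:global}, the trained network with its layers scaled to unit norm has margin above $\rho=1/(2\Pi)$, with conditional probability tending to one. Networks with unit-norm layers have Rademacher complexity $\mathfrak R\le(1+\sqrt{2K\log2})/\sqrt N$ \cite[Theorem 1]{golowich}. With probability at least $1-\delta$, each of them with training margin above $\rho$ has test error at most $2\mathfrak R/\rho+\sqrt{\log(1/\delta)/(2N)}$ \cite[Theorem 5.8]{mohri}.
\end{proof}

\section{Two simple checks}

\paragraph{A barrier that width does not remove.}
Let $f$ be the sum of two three-layer ReLU networks of arbitrary widths, each reading one coordinate of $x$. Take the single example $x=(1,\frac12)$, $y=1$. A branch with input $a>0$ and output $p$ contributes at least $\frac32|p/a|^{2/3}$ to $U$, with equality for a balanced chain of single neurons. If the first branch outputs $p\in[0,1]$, the least feasible value of $U$ is therefore
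\[
\psi(p)=\tfrac32\big(p^{2/3}+(2-2p)^{2/3}\big).
\]
For $p<0$ it exceeds $\psi(0)$. The function $\psi$ is concave, its maximum is $\frac32\,5^{1/3}$, and $\psi(1)<\psi(0)$. So the best network that uses only the second branch is not a global solution, and its barrier is $\frac32(5^{1/3}-4^{1/3})\approx0.18$ at every width. With $\alpha=1$ and any smaller $\kappa$, it traps the dynamics with positive probability.

\paragraph{The square loss.}
Take a ReLU network and a unit vector $e$ orthogonal to all training inputs. For any loss the vector $W_1e$ has no drift, so its size is of order $R(t)\to\infty$. With the square loss and labels $\pm1$, the margins tend to $1$ on $\cE$. The normalized margin then tends to zero in probability on $\cE$. With an exponential-type loss the same random walk is present. It is washed out because $|W_t|$ grows like $(\log t)^{1/K}$, which is much larger than $R(t)$.

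\section{Discussion}

With vanishing noise, overparametrized deep networks share three properties of linear classifiers:
\begin{itemize}
\item unregularized training selects a solution of globally minimum norm;
\item the distribution of the outcome does not depend on the initial conditions;
\item the training time acts as an inverse regularization parameter.
\end{itemize}
Nonconvexity enters through the number $D_*$, which fixes the critical noise within the family \eqref{eq:schedule}.

Several limits should be kept in mind. The results are asymptotic and in continuous time. The relevant clock is $s\sim K^{-1}\log\log t$, and we do not claim an efficient algorithm. We do not prove that $\PP(\cE)$ is close to one when the initial weights fail to separate the data. The borderline case $\kappa=D_*$ is open. So is the size of $D_*$ for fully connected networks on natural data.

\newpage
\begin{center}{\bf APPENDICES}\end{center}

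\section{Analysis: the feasible set}\label{app:geometry}

We prove Proposition \ref{prop:geometry}. The map $(e,r)\mapsto re/q(e)^{1/K}$ is a homeomorphism from $\{|e|=1,\ q(e)>0\}\times[1,\infty)$ onto $\cF$. Hence $\cF$ is locally path connected. If there are lower points arbitrarily close to $v$, they can be reached by arbitrarily small paths, and $D(v)=0$. This proves (i).

For (ii), consider the path component of $v$ in $\cF\cap\{U<U(v)+D'\}$. It is relatively closed, so its intersection with $\{U\le U(v)\}$ is compact. Thus $U$ attains its minimum over the component at some $w$. If $w\notin\cM$, then $D(w)<D'$ gives a lower point in the same component, a contradiction.

For (iii), choose in each hidden layer $N$ neurons whose activation vectors in $\R^N$ span those of the whole layer. The next weight matrix can be moved along a segment to one that reads only these neurons, without changing any preactivation on the training set. The incoming weights of the other neurons can then be moved to zero. So every point of $\cF$ is joined to a network that uses $N$ neurons per layer.

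A neuron can be relocated to an unused position: copy its incoming weights, transfer its outgoing weights linearly, and clear the old position. Hence any two feasible networks can be placed on disjoint sets of neurons. Now switch on the hidden weights of the second network, interpolate the two output layers linearly, and switch off the hidden weights of the first. All margins stay at least $1$, so $\cF$ is path connected.

The set of local minimizers of $U$ on $\cF$ is semialgebraic. It has finitely many components, each connected by piecewise smooth curves. The derivative of $U$ vanishes along such curves, so $U$ takes finitely many values on this set. The local minimizers therefore lie in a compact subset of $\cF$. By compactness and local path connectedness, they can all be joined to $\cM$ below a common level of $U$. With (i), this gives $D_*<\infty$. \qed

\section{Analysis: the rescaled loss}

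\subsection{The wall}

For all three losses we have, almost everywhere,
\begin{gather}
\tfrac12\min(1,e^{-q})\le L\le Ce^{-q},\qquad |\nabla L|\le C|W|^{K-1}L,\qquad -W\cdot\nabla L\le C,\label{eq:L1}\\
-W\cdot\nabla L\ge KL\,\big(\log(1/L)-2\big)\quad\text{where }L<\epsilon_0.\label{eq:L2}
\end{gather}
Here the gradients are in $W$. The bounds \eqref{eq:L1} follow from homogeneity, Euler's identity and $xe^{-x}\le1$. For \eqref{eq:L2}, note that $q\ge\log(1/L)-\log2>0$. For the cross-entropy put $S_n=\sum_ce^{-q_{nc}}$. Euler's identity gives
\[
-W\cdot\nabla L\ge Kq\sum_n\frac{S_n}{1+S_n}\ge KqLe^{-L},
\]
and $qe^{-L}\ge\log(1/L)-2$. The logistic loss is a special case, and for the exponential loss $-W\cdot\nabla L\ge KqL$.

Next we record the properties of the schedule. From $\tau=b^{K/2}e^{Ks}$ we get $\tau'=K(1+\omega)\tau$. Since $b=(\log\log\tau)^\alpha/\kappa$,
\[
\frac{\omega}{1+\omega}=\frac{K\alpha}{2\log\tau\,\log\log\tau}.
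\]
This gives \eqref{eq:b} and shows that $\omega$ and $\theta$ are eventually decreasing. Also $T=R^2/(t\tau')$, so
\begin{equation}\label{eq:T}
\log(1/T)=\tau+O(s),\qquad (\log(1/T))'=K(1+\omega)\tau+O(1).
\end{equation}
Put $Y=-u\cdot\nabla V$, and define three pairs of functions of $s$:
\[
(\Lambda_1,\theta_1)=(\epsilon_0/T,\ \tau/24),\qquad
(\Lambda_2,\theta_2)=(e^{\tau/2},\ 2),\qquad
(\Lambda_3,\theta_3)=(e^{\sqrt\tau},\ \theta).
\]

\begin{lemma}\label{lem:wall}
For large $s$ the following hold almost everywhere.
\begin{enumerate}[(i)]
\item $V\ge\Lambda_3$ where $q(v)\le1-2\tau^{-1/2}$, and $V\le1/\Lambda_3$ where $q(v)\ge1+2\tau^{-1/2}$.
\item $Y\ge0$, $\ \partial_sV\le2K\tau V$ and $|\nabla V|\le C\tau|v|^{K-1}V$. Where $q(v)\ge\frac12$, also $Y\ge\tau V/3$.
\item For $j=1,2,3$, we have $\partial_sV\le\theta_jY$ on $\{V<\Lambda_j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $q(W)=\tau q(v)$ and $\partial_sV=(\log(1/T))'\,V-Y$. Where $L\ge\epsilon_0$, $\nabla V=0$. Where $L<\epsilon_0$, \eqref{eq:L2} gives $Y\ge KV(\log(1/L)-2)$, with $\log(1/L)=\log(1/T)-\log V$. Parts (i) and (ii) now follow from \eqref{eq:L1} and \eqref{eq:T}. On the three sets in (iii), $Y/(KV)$ is at least $48$, $\ \tau/2-O(s)$ and $\tau-2\sqrt\tau$ respectively. Inserting these bounds and \eqref{eq:T} into the formula for $\partial_sV$ proves (iii).
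\end{proof}

\subsection{The forward equation}

Call a killed law \emph{regular} if $h_{s_1}$ is smooth, positive, and constant outside a compact set. Every killed law can be approximated by regular ones in total variation, uniformly in time, by approximating its initial measure.

On a bounded time interval, $V$, $\partial_sV$ and $c$ are bounded. For a regular law, $h$ then lies between two positive constants, $\nabla h$ and $\partial_sh$ are in $L^2(\gamma\otimes ds)$, and for almost every $s$
\begin{equation}\label{eq:weak}
\int\varphi\,\partial_sh\,d\pi=-\int\nabla\varphi\cdot\nabla h\,d\pi+\int\varphi\,(\partial_sV-c)\,h\,d\pi,\qquad\varphi\in H^1(\gamma).
\end{equation}
When $V$ and $c$ are smooth with compact support, these are the forward equation, the maximum principle and the energy estimate obtained from $\varphi=\partial_sh$. The resulting bounds involve only $h_{s_1}$ and the sup norms of $V$, $\partial_sV$ and $c$. So the bounds and \eqref{eq:weak} pass to the limit when $V$ and $c$ are cut off and mollified. The killed laws converge by Girsanov's theorem and localization.

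We use two consequences. First, integration by parts gives
\begin{equation}\label{eq:virial}
\int Yh\,d\pi=\int(|u|^2-P)\,h\,d\pi-\int u\cdot\nabla h\,d\pi .
\end{equation}
Second, let $k(s,u)$ be smooth, with polynomial growth of it and its derivatives, and put
\[
\cR k=\Delta k-(u+\nabla V)\cdot\nabla k+(\partial_sV)k-\partial_sk .
\]
Then every killed law satisfies, for $s\ge s'$,
\begin{equation}\label{eq:kato}
\int(h_s-k_s)_+\,d\pi_s\le\int(h_{s'}-k_{s'})_+\,d\pi_{s'}+\int_{s'}^s\!\!\int(\cR k)_+\,d\pi .
\end{equation}
It suffices to check this for regular laws. Let $w=h-k$, and let $\Phi$ be a smooth convex approximation of the positive part with $0\le\Phi'\le1$. Taking $\varphi=\Phi'(w)$ in \eqref{eq:weak} and dropping nonpositive terms gives
\[
\frac d{ds}\int\Phi(w)\,d\pi\le\int\partial_sV\,\big(w\Phi'(w)-\Phi(w)\big)\,d\pi+\int(\cR k)_+\,d\pi .
\]
The approximation can be chosen so that $w\Phi'(w)-\Phi(w)\to0$ uniformly, which proves \eqref{eq:kato}.

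\section{Analysis: the free energy}

We prove Lemma \ref{lem:energy}. Fix $j\in\{1,2,3\}$ and a large $s_1$. Consider a regular law killed at the rate
\[
c_j=4K\tau\,\mathbf 1\{V\ge\Lambda_j\}.
\]
Put $m=\int|u|^2d\mu$ and $G=\int(h\log h-h)\,d\pi+P+2$.

\paragraph{1. The free energy controls the norm and the loss.}
Let $x=d\mu/d\gamma$. Then $\int(h\log h-h)\,d\pi=\int V\,d\mu+\int(x\log x-x)\,d\gamma$. For $0<\eta<1$ apply the inequality $x\log x-x\ge xa-e^a$ with $a=\frac{1-\eta}2|u|^2+\frac P2\log\eta$. Since $\int e^a\,d\gamma=1$,
\[
G\ge\int V\,d\mu+\tfrac{1-\eta}2\,m-\tfrac P2\log(1/\eta)+P+1 .
\]
The choices $\eta=\frac12$ and then $\eta=1/(2G)$ give
\begin{equation}\label{eq:Gm}
G\ge1+\int V\,d\mu+\frac m4,\qquad m\le2G+C\sqrt G .
\end{equation}

\paragraph{2. Its growth.}
Equation \eqref{eq:weak} with $\varphi=\log h$ gives
\[
G'=-I+\int(\partial_sV-c_j\log h)\,h\,d\pi .
\]
On $\{V\ge\Lambda_j\}$ the integrand is at most $2K\tau h(V-2\log h)\le2K\tau e^{V/2}$. This set contributes at most $2K\tau e^{-\Lambda_j/2}\le1/\tau$. On its complement we use Lemma \ref{lem:wall}(iii), the bound $Y\ge0$ and \eqref{eq:virial}. We also take $\varphi=|u|^2$ in \eqref{eq:weak}. By Cauchy--Schwarz,
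\begin{equation}\label{eq:Gprime}
G'\le-I+\theta_j\big(m+\sqrt{mI}\big)+1/\tau,\qquad m'\le2\sqrt{mI}.
\end{equation}

For $j=1,2$ we have $\theta_j\ge1$ and $\theta_j'\le2K\theta_j$. The function $H=G+\theta_jm$ then satisfies
\[
H'\le-I+3\theta_j\sqrt{mI}+(\theta_j+\theta_j')m+1
\le\big(\tfrac94\theta_j^2+\theta_j+\theta_j'\big)m+1\le(2K+4)\,\theta_jH .
\]
Since $\tau'\ge K\tau$ and $K\ge1$, it follows that
\begin{equation}\label{eq:rough}
G\le Ce^{\tau/4}\quad(j=1),\qquad G\le Ce^{(4K+8)s}\quad(j=2).
\end{equation}

For $j=3$ put $\tilde\theta=\theta+\theta^2+1/\tau$. By \eqref{eq:Gm} and \eqref{eq:Gprime},
\begin{equation}\label{eq:fine}
G'\le-\tfrac12I+\tilde\theta\,\big(2G+C\sqrt G\big).
\end{equation}
Hence $(\sqrt G+C)'\le\tilde\theta(\sqrt G+C)$. The function $\tilde\theta-\omega$ is integrable, and $\omega=(\log\sqrt b)'$. So $G\le Cb$. Integrating \eqref{eq:fine} then gives $\int_{s_1}^sI\le Cb$. With \eqref{eq:Gm}, every regular law killed at rate $c_3$ satisfies the second bound of Lemma \ref{lem:energy}.

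\paragraph{3. Little mass is killed on $\cE$.}
Run \eqref{eq:ou} without killing from a regular probability measure, and let $J_j=\int_{s_1}^\infty c_j(s,u_s)\,ds$. For $j=1,2$, let $G$ be the free energy of the law killed at rate $c_j$. Markov's inequality, \eqref{eq:Gm} and \eqref{eq:rough} give
\[
\EE\big[e^{-J_j}J_{j+1}\big]\le\int_{s_1}^\infty4K\tau\,\frac{G}{\Lambda_{j+1}}\,ds<\infty .
\]
So almost surely $J_1<\infty$ implies $J_2<\infty$, which implies $J_3<\infty$. A regular initial measure is equivalent to Lebesgue measure, so the same holds for every absolutely continuous initial law.

Let $\cE_{s_1}$ be the event that $L<\epsilon_0$ at all times after $s_1$. On it, the solution of \eqref{eq:sde} agrees with the solution of \eqref{eq:ou} started from $u_{s_1}$, and $J_1=0$. As $s_1\to\infty$ these events increase to an event containing $\cE$. Therefore $\int^\infty c_3(s,u_s)\,ds<\infty$ almost surely on $\cE$.

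Now choose $s_1$ so large that
\[
\PP(\cE\setminus\cE_{s_1})\le\delta/4,\qquad
\EE\Big[\mathbf 1_{\cE}\big(1-e^{-\int_{s_1}^\infty c_3}\big)\Big]\le\delta/8,\qquad
\PP(\cE\triangle\cE')\le\delta/8
\]
for some event $\cE'$ determined by the process up to time $s_1$. Start \eqref{eq:ou} from $\PP(\cE',\,u_{s_1}\in\cdot)$ and kill at rate $c_3$. The resulting law is within $3\delta/4$ of $\PP(\cE,\,u_s\in\cdot)$ for all $s\ge s_1$. Approximating it within $\delta/4$ by a regular law completes the proof. \qed

\section{Analysis: barriers}

\subsection{Proof of Lemma \ref{lem:path}}

By compactness, $U\le U(v_0)+D'-2\epsilon$ on the path and on $Q$ for some $\epsilon>0$. Dilate the path by a factor $a>1$ close to one, and append the segment from $az$ to $z$. The new path lies in $\{q>1\}$. Cover it and $Q$ by a connected finite union $\Omega$ of open balls, with closure in $\{q>1,\ U<U(v_0)+D'-\epsilon\}$. Choose a small ball $O$ around $v_0$ such that $aO\subset\Omega$, $\ U\ge U(v_0)-\epsilon$ on $O$, and $U\le U(v_0)+D'-\epsilon$ on $O'=\bigcup_{1\le r\le a}rO$.

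In this paragraph integrals and gradients are in the variable $v$. Since $g$ vanishes on half of $Q$, the Poincar\'e inequality on the fixed domain $\Omega$ gives $\int_\Omega g^2\le C\int_\Omega|\nabla_vg|^2$. For almost every $v\in O$,
\[
g(v)^2\le2g(av)^2+C\int_1^a|\nabla_vg(rv)|^2\,dr .
\]
Because $Y\ge0$, the weight $e^{-V}$ is nondecreasing along rays. It is at most $1$ everywhere, and at least $\frac12$ on $\Omega$ for large $s$. Multiplying by $e^{-V}$ and integrating over $O$ gives
\[
\int_Og^2e^{-V}\,dv\le C\int_{\Omega\cup O'}|\nabla_vg|^2e^{-V}\,dv .
\]
Inserting the weight $e^{-bU}$ on both sides costs at most a factor $e^{D'b}$. Since $|\nabla_vg|^2=b|\nabla g|^2$, we obtain \eqref{eq:poincare}.

For \eqref{eq:level} we may assume $I(s)<\infty$. We have $\int_Qh\,d\pi\le1$ and $\phi>\max_QU$. So the volume of $Q\cap\{h>e^{\phi b}/4\}$ tends to zero, and \eqref{eq:poincare} applies to $g=(\sqrt h-\frac12e^{\phi b/2})_+$. Finally, $(h-e^{\phi b})_+\le4g^2$ and $\int|\nabla g|^2d\pi\le I/4$. \qed

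\subsection{Proof of Lemma \ref{lem:cap}}

By \eqref{eq:kato}, the first assertion holds with $\zeta(s)=\int_s^\infty\!\int(\cR\bar h)_+\,d\pi$, provided that this integral is finite. Write $\bar h=\chi k$, where $k=\exp(\phi b-\sqrt b-\frac12\theta|u|^2)$. Then
\begin{equation}\label{eq:product}
\cR\bar h=\chi\,\cR k+k\,\big[\Delta\chi-((1+2\theta)u+\nabla V)\cdot\nabla\chi-\partial_s\chi\big],
\end{equation}
and direct differentiation gives
\[
\frac{\cR k}{k}=\big(\theta+\theta^2+\tfrac12\theta'\big)|u|^2-P\theta-b'\Big(\phi-\frac1{2\sqrt b}\Big)+\partial_sV-\theta Y .
\]
For large $s$ we have $\theta'\le0$ and $\theta+\theta^2\le(1+1/b)\,\omega$. Also $\omega|u|^2=b'U$. With Lemma \ref{lem:wall},
\[
\frac{\cR k}{k}\le b'\Big(\big(1+\tfrac1b\big)U-\phi+\frac1{2\sqrt b}\Big)+2K\tau V\,\mathbf 1\{V\ge\Lambda_3\}.
\]
The first term is at most $2b'U$, and it is positive only where $bU\ge\phi b-\frac23\sqrt b$. By the Gaussian tail bound, its positive part has integral at most $Cb'\,b^{P/2}e^{-\sqrt b/3}$ against $k\pi$. The second term contributes at most $C\tau e^{\phi b-\Lambda_3/2}$. Both bounds are integrable in $s$.

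The bracket in \eqref{eq:product} is supported in $\supp\nabla\chi$ and is bounded by $C(1+|v|)^C(1+|\nabla V|)$. On $\{q\le1-\eta\}$, Lemma \ref{lem:wall}(i) and (ii) bound its contribution by $C\tau e^{\phi b-\Lambda_3/2}$. On the rest of $\Sigma$ we have $q\ge\frac12$, so $|\nabla V|\le CY$. If $\Sigma\subset\{|v|\le\varrho\}$, the divergence theorem gives
\[
\int_{\Sigma}Ye^{-V}\,dv\le\int_{|v|\le\varrho}v\cdot\nabla_v(e^{-V})\,dv\le C .
\]
On $\Sigma$ the density of $k\gamma$ in the variable $v$ is at most $Cb^{P/2}e^{-D'b}$. This is integrable in $s$ by admissibility, and the first assertion follows.

For the second assertion take times $s'=s^{0}<\dots<s^{n}$. At each of them, replace the current measure by its minimum with $\bar h\pi$, and then let it evolve under \eqref{eq:ou}. By \eqref{eq:kato}, the total mass removed is at most $X(s')+\zeta(s')$. The remaining mass is at most the probability that $v\in\supp\chi$ at all these times. Let the times increase to a dense subset of $[s',\infty)$, and use the continuity of paths. \qed

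\subsection{Confinement}

\begin{lemma}\label{lem:confine}
Let $\chi$ be admissible, with $\supp\chi\subset\{q\ge\frac12\}$. Let $S$ be a compact subset of the interior of $\{\chi=1,\ q>1,\ U<\phi\}$. Start \eqref{eq:sde} with $v\in S$ at the rescaled time $s_1$. Then $v$ stays in $\supp\chi$ forever with probability tending to one as $s_1\to\infty$, uniformly over $S$.
\end{lemma}

\begin{proof}
On $\supp\chi$ we have $L\le Ce^{-\tau/2}<\epsilon_0$, so we may work with \eqref{eq:ou}. Let $S'$ be a compact neighborhood of $S$ in the same interior. By Lemma \ref{lem:wall}, $V$ and $\nabla V$ tend to zero uniformly on $S'$.

Fix a small $r>0$. Since $b\to\infty$, the Ornstein--Uhlenbeck process obtained by setting $V=0$ keeps $v$ in $S'$ during $[s_1,s_1+r]$ with probability $1-o(1)$. By Girsanov's theorem, the law of \eqref{eq:ou} on this interval is within $o(1)$ of the law of that process. At time $s_1+r$, the Ornstein--Uhlenbeck density in $u$ is bounded by a constant. The density of $\bar h\pi$ tends to infinity on $S'$, because $\max_{S'}U<\phi$. Hence $X(s_1+r)=o(1)$, and Lemma \ref{lem:cap} applies.
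\end{proof}

\section{Proofs of the theorems}

\subsection{Theorem \ref{thm:fit}}

Choose a smooth $\chi$ equal to $1$ on $\{q\ge\frac34\}$ and supported in $\{q\ge\frac12\}$. The Lipschitz constant of $q$ grows polynomially, so the derivatives of $\chi$ can be taken to grow polynomially. This $\chi$ is admissible for every $\phi$. Lemma \ref{lem:confine} with $\phi$ large gives the second statement. For the first, let $S$ be a closed ball in $\{q>1\}$. From any initial condition, $v_t\in S$ with positive probability for each $t>t_0$. Take $t$ large and apply the Markov property. \qed

\subsection{Two preliminary estimates}

Let $\mu_s$ be a law given by Lemma \ref{lem:energy}. Since $\delta$ is arbitrary, it suffices to prove the convergence statements for $\mu_s$. Lemmas \ref{lem:energy} and \ref{lem:wall}(i) give, for all $\varrho,\eta>0$,
\begin{equation}\label{eq:tight}
\mu_s(|v|>\varrho)\le C_0/\varrho^2,\qquad \mu_s(q(v)\le1-\eta)\to0,
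\end{equation}
where $C_0$ does not depend on $\varrho$. By compactness, $\mu_s(A^c)\le C_0/\varrho^2+o(1)$ for every open set $A$ containing $\cF\cap\{|v|\le\varrho\}$.

Next let $Z_s$ be the mass of $\pi_s$, and let $\mathcal N_\epsilon=\{q>1-\epsilon,\ U<U_*+3\epsilon\}$. These sets shrink to $\cM$ as $\epsilon\downarrow0$. For large $s$,
\begin{equation}\label{eq:Z}
Z_s\ge e^{-(U_*+\epsilon)b},\qquad \pi_s(\mathcal N_\epsilon^c)\le Cb^{P/2}e^{-(U_*+3\epsilon)b}.
\end{equation}
The first bound comes from a small ball in $\{q>1\}$ near $\cM$. The second comes from the Gaussian tail and Lemma \ref{lem:wall}(i).

\subsection{Theorem \ref{thm:global}}

Here $\alpha<1$, so $e^{Cb}=s^{o(1)}$ for every $C$. Fix a closed ball $Q\subset\{q>1\}$ and a large $\varrho$. Each point of $\cF$ is joined to the center of $Q$, so Lemma \ref{lem:path} applies to it with some $D'$. Finitely many of the resulting neighborhoods cover $\cF\cap\{|v|\le\varrho\}$. Let $A$ be their union.

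Given a large $s$, Lemma \ref{lem:energy} provides $s'\in[s-\sqrt s,s]$ with $I(s')\le Cb/\sqrt s$. Let $a$ be a median of $\sqrt{h_{s'}}$ on $Q$. Applying \eqref{eq:poincare} to the positive and negative parts of $\sqrt{h_{s'}}-a$ gives
\[
\int_A\big(\sqrt{h_{s'}}-a\big)^2\,d\pi_{s'}\le e^{Cb}I(s')\to0 .
\]
By Cauchy--Schwarz, $\int_A|h_{s'}-a^2|\,d\pi_{s'}\to0$. By \eqref{eq:Z}, $\pi_{s'}(A^c)=o(Z_{s'})$. Therefore
\begin{equation}\label{eq:close}
\|\mu_{s'}-a^2\pi_{s'}\|\le C_0/\varrho^2+o(1),\qquad a^2\le2/Z_{s'}=s^{o(1)} .
\end{equation}

We now carry this from $s'$ to $s$. Equation \eqref{eq:virial} with $h=1$ gives $\int Y\,d\pi\le P$. By Lemma \ref{lem:wall}, $\int(\partial_sV)_+\,d\pi\le P\theta+1/\tau=O(1/s)$. Applying \eqref{eq:kato} with the constant $k=a^2$ yields
\[
\int(h_s-a^2)_+\,d\pi_s\le C_0/\varrho^2+o(1)+a^2\,O(s^{-1/2})=C_0/\varrho^2+o(1).
\]

It remains to compare masses. Under $\gamma$, the variable $\log|u|$ has a bounded density and is independent of the direction of $u$. So Lemma \ref{lem:wall}(i) gives
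\[
Z_s=\gamma\big(q(u)\ge b^{K/2}\big)+O(\tau^{-1/2}).
\]
The first term is nonincreasing, whence $a^2Z_s\le a^2Z_{s'}+o(1)$. The mass $\|\mu_s\|$ is nonincreasing, so $\|\mu_{s'}\|-\|\mu_s\|\to0$. With \eqref{eq:close},
\[
\|\mu_s-a^2\pi_s\|=2\int(h_s-a^2)_+\,d\pi_s+a^2Z_s-\|\mu_s\|\le3C_0/\varrho^2+o(1).
\]

Let $\varrho\to\infty$ and then $\delta\to0$. We conclude that the law of $u_s$ given $\cE$ is within $o(1)$ of $\pi_s/Z_s$. Removing the truncation of $L$ changes $\pi_s$ by at most $e^{-\epsilon_0/T}=o(Z_s)$. Since $T/R^2=\lambda$, the untruncated measure is \eqref{eq:gibbs}. This proves (ii), and (i) follows from \eqref{eq:Z}. \qed

\subsection{Theorem \ref{thm:sharp}}

For $\alpha=1$ we have $e^{D'b}=s^{D'/\kappa+o(1)}$.

\paragraph{Part (i).}
Choose $D_*<D'<\kappa$ and $0<\epsilon<D'$. By Proposition \ref{prop:geometry}(ii), each $v_0\in\cF$ is joined to $\cM$ below the level $U(v_0)+D'$. Extend the path slightly along the ray through its endpoint. It then ends at the center of a ball $Q\subset\{q>1,\ U<U_*+\epsilon\}$. Apply \eqref{eq:level} and take a finite subcover. We obtain a bounded open set $A\supset\cF\cap\{|v|\le\varrho\}$ with
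\[
\int_A\big(h_s-e^{(U_*+\epsilon)b}\big)_+\,d\pi_s\le Cb\,e^{D'b}I(s).
\]
By Lemma \ref{lem:energy} there are times tending to infinity at which $I(s)\le Cb/s$. Along them the right side tends to zero, because $D'<\kappa$.

Now use Lemma \ref{lem:cap} with $\chi=1$ and $\phi=U_*+2\epsilon$. For large $s$ we have $\bar h_s\ge e^{(U_*+\epsilon)b}$ on $A$. So $\liminf X(s)\le C_0/\varrho^2$ for every $\varrho$, and Lemma \ref{lem:cap} gives $X(s)\to0$. By \eqref{eq:Z},
\[
\mu_s(\mathcal N_\epsilon^c)\le X(s)+e^{(U_*+2\epsilon)b}\,\pi_s(\mathcal N_\epsilon^c)\to0 .
\]
Since $\epsilon$ is arbitrarily small, (i) follows.

\paragraph{Part (ii).}
Choose $D'$ with $\kappa<D'<D(v_0)$ if $\alpha=1$, and with $0<D'<D(v_0)$ if $\alpha>1$. In both cases $\int^\infty b^{P/2}e^{-D'b}\,ds<\infty$. Choose $\epsilon>0$ and $0<\eta\le\frac14$ so small that
\[
(1-2\eta)^{-2/K}\big(U(v_0)+D'+2\epsilon\big)<U(v_0)+D(v_0).
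\]
Let $\Gamma$ be the component of the open set $\{q>1-2\eta,\ U<U(v_0)+D'+2\epsilon\}$ that contains $v_0$.

Since $v_0$ is a local minimizer, $q(v_0)=1$. The map $v\mapsto v/q(v)^{1/K}$ therefore fixes $v_0$. It sends $\Gamma$ to a path connected subset of $\cF$ on which $U<U(v_0)+D(v_0)$. By the definition of the barrier, $U\ge U(v_0)$ on this image. So no point of $\Gamma$ has a larger normalized margin than $v_0$.

Put $\phi=U(v_0)+\epsilon$. The set $\Gamma\cap\{q\ge1-\eta,\ U\le\phi+D'\}$ is compact. Let $\chi$ be a smooth cutoff equal to $1$ near it, with compact support in $\Gamma$. Then $\chi$ is admissible. Lemma \ref{lem:confine} applies with $S$ a small ball around a slight dilation of $v_0$. From any initial condition, $v_t\in S$ with positive probability at each large time $t$. So with positive probability $v$ eventually stays in $\Gamma$, and on this event $L\to0$.

\paragraph{Part (iii).}
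Let $v_0\in\cF$ and $D(v_0)<D'<\kappa$. There is a path from $v_0$, below the level $U(v_0)+D'$, to the center of a ball $Q\subset\{q>1\}$ with $\max_QU<U(v_0)$. Choose $\phi$ and $\eta>0$ with $\max_QU<\phi<U(v_0)-\eta$. Shrink the neighborhood $O$ of Lemma \ref{lem:path} so that $U\ge\phi+\eta$ on it. By \eqref{eq:level},
\[
\mu_s(O)\le Cb^{P/2}e^{-\eta b}+Cb\,e^{D'b}I(s).
\]
The first term tends to zero. By Lemma \ref{lem:energy}, the average of the second over $[s_1,s]$ is at most $s^{D'/\kappa-1+o(1)}$, which also tends to zero.

Finitely many such neighborhoods cover the intersection of $\cF$ with the compact set $\{|v|\le\varrho,\ \dist(v,\cM_\kappa)\ge\epsilon\}$. On the rest of this compact set $q$ is bounded by a constant below $1$, so its mass tends to zero by \eqref{eq:tight}. Hence the time average of $\mu_s(\dist(v,\cM_\kappa)\ge\epsilon)$ has upper limit at most $C_0/\varrho^2$. Let $\varrho\to\infty$. \qed

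\end{document}
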